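\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\reg}{\textup{\textsc{Regret}}}
\newcommand{\alg}{\textup{\textsc{PrElim}}\xspace}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\title{Polylogarithmic Regret in Nonparametric Bandits with Noisy Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits whose rewards depend on a latent state in $\R^d$ that the agent sees only through Gaussian noise. The law of the state is unknown, and the mean rewards are arbitrary bounded functions of it. We construct an estimator whose confidence band remains valid when an arm is played only on an arbitrary set of contexts. From it we build an elimination algorithm, \alg. For every sub-Gaussian state law, every reward model, and almost every vector of arm costs, the regret of \alg against the Bayes-optimal policy is almost surely at most $(\log T)^{d+2+o(1)}$. No smoothness, margin, gap or diversity condition is assumed. To our knowledge, polylogarithmic regret with noisy contexts was previously known only for linear models. After averaging over the costs, our high-probability bound is uniform over all instances, and we prove a lower bound of order $(\log T)^{d+2}$ on the same quantity for every algorithm. The optimal exponent of $\log T$ is therefore exactly $d+2$.
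\end{abstract}

\section{Introduction}

In many uses of contextual bandits, the context is a measurement of the quantity that determines the rewards. A treatment acts on the condition of a patient, but it is chosen from a laboratory value. The best policy available to the agent then averages the rewards over the posterior law of the latent state and plays the arm with the largest average. This Bayes-optimal policy depends on two unknown objects, the reward functions and the law of the state, and the agent never sees the argument of either.

Existing analyses make the problem parametric. When rewards are linear and states are Gaussian, the posterior mean reward is linear in the measurement. In this model \citet{kim2023} obtain $\tilde O(\sqrt T)$ regret, and \citet{park2022} obtain polylogarithmic regret. \citet{kirschner2019} allow other laws and obtain $\tilde O(\sqrt T)$, but the conditional law of the state must be supplied to the agent.

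One can instead ignore the latent state and treat the posterior mean rewards as smooth functions. Algorithms for $\beta$-H\"older rewards have regret $\tilde O(T^{d/(2\beta+d)})$ under a margin condition of exponent one \citep{hu2022}. They also need a context density that is bounded below, and regularly shaped decision regions. With Gaussian noise the first requirement always fails, and the second concerns level sets of unknown functions. Two questions remain:
\begin{center}
\emph{Is polylogarithmic regret possible with noisy contexts when neither the rewards\\ nor the latent law follow a parametric model?}

\smallskip
\emph{If it is, which power of $\log T$ is optimal?}
\end{center}

The problem contains multi-armed bandits, so near ties force $\sqrt T$ regret in the worst case. We remove such ties in the manner of smoothed analysis \citep{spielman2004}: each arm has a constant cost, and only these $K$ numbers are taken to be generic. The latent law and the reward functions remain worst case. In this setting we answer both questions.

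\begin{itemize}[wide, labelindent=0pt]
\item \textbf{Estimation from the agent's own plays:} We estimate the mean reward multiplied by the context density. This product is close to a polynomial of degree $O(\log T)$. Our confidence band holds at all contexts at once, whatever the set on which the arm was played. Uniformity costs only a factor $\sqrt{\log\log T}$ (Theorem~\ref{thm:est}).

\item \textbf{Polylogarithmic regret with the optimal exponent:} The high-probability regret of \alg, averaged over costs, is $O((\log T)^{d+2}(\log\log T)^2)$ for every instance (Theorem~\ref{thm:upper}). This gives an almost sure bound for almost every fixed cost vector (Corollary~\ref{cor:ae}). No algorithm has averaged regret $o((\log T)^{d+2})$ uniformly over instances (Theorem~\ref{thm:lower}). Table~\ref{tab:comp} compares these results with earlier ones.
\end{itemize}

\begin{table}[t]
\centering\small
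\caption{Regret bounds for noisy or nonparametric contexts, as functions of $T$.}
\label{tab:comp}
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Regret} & \textbf{Rewards} & \textbf{Conditions}\\
\midrule
\citet{kirschner2019} & $\tilde O(\sqrt T)$ & Linear & Conditional law given\\
\citet{kim2023} & $\tilde O(\sqrt T)$ & Linear & Gaussian state\\
\citet{park2022} & $\mathrm{polylog}(T)$ & Linear & Gaussian state\\
\citet{hu2022} & $\tilde O(T^{d/(2\beta+d)})$ & $\beta$-H\"older & Margin, density, regular regions\\
\textbf{This work}, upper and lower & $(\log T)^{d+2+o(1)}$ & Arbitrary & Sub-Gaussian state, generic costs\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_V^2=x^\top Vx$, and $\varphi$ for the standard Gaussian density on $\R^d$. The horizon is $T\ge16$, and $L=\log T$. The letters $C,C_1,C_2,\dots$ denote positive constants that depend only on $d$ and on the parameter $M$ below. The value of $C$ may change between lines.

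\textbf{Latent form:} There are $K\ge2$ arms. An instance is a law $P$ of $(U,Y(1),\dots,Y(K))$ on $\R^d\times[0,1]^K$. The class $\mathcal P$ contains all such laws with $\E\exp(\|U\|^2/M^2)\le2$. Arm $a$ has a cost $c_a\in[0,1]$. In round $t$, an independent copy $(U_t,Y_t(1),\dots,Y_t(K))$ is drawn and the agent sees
\[
X_t=U_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\ \text{independent of everything else}.
\]
It plays an arm $A_t$ and receives $Y_t(A_t)-c_{A_t}$. The agent knows $d$, $K$ and $M$. Our algorithm does not use the costs, while our lower bound allows the agent to know them. Unit noise is a normalization. Gaussian noise with an unknown bounded covariance $\Sigma\succeq I$ is covered by moving the excess noise into $U$.

\textbf{Predictor form:} The context has density $f(x)=\E\varphi(x-U)>0$. Let $\nu_a(x)=\E[Y(a)\mid X=x]$ and $\mu_a=\nu_a-c_a$. By Bayes' rule,
\begin{equation}\label{eq:pred}
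g_a(x):=f(x)\mu_a(x)=\E\big[(Y(a)-c_a)\,\varphi(x-U)\big].
\end{equation}
At every context the numbers $g_a(x)$ and $\mu_a(x)$ rank the arms in the same order, so it is enough to learn $g_a$.

Choose $R=C_1\sqrt L\ge1$ so that the cube $\X=[-R,R]^d$ satisfies $\P(X\notin\X)\le T^{-2}$ for all $P\in\mathcal P$. For an integer $k$, define
\[
\psi(x)=\big((x/R)^\alpha\big)_{\alpha\in\{0,\dots,k-1\}^d}\in\R^{D},\qquad D=k^d,\qquad \Lambda=1+T^2(2Rk)^d .
\]
On $\X$ we have $1\le\|\psi\|^2\le D$.

\begin{lemma}\label{lem:approx}
There are $k\le CL$ and $1\le B\le T^{C}$, depending only on $(d,M,T)$, with the following property. For every instance, cost vector and arm, some $\theta_a\in\R^D$ satisfies $\|\theta_a\|\le B$ and $\sup_{\X}|g_a-\langle\theta_a,\psi\rangle|\le\Lambda^{-1/2}$.
\end{lemma}

We fix this $k$ and $B$, and set $\lambda=B^{-2}$.

\section{Reward Identification}\label{sec:est}

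We first describe why ordinary regression is not suitable here, and then define the estimator.

\textbf{Challenges for least squares:} The regression function $\mu_a=g_a/f$ has an unknown denominator, so Lemma~\ref{lem:approx} does not give a linear model for it. Moreover, an agent with small regret plays arm $a$ almost only where it is optimal. That set may be tiny or irregular, and the empirical design matrix on it need not concentrate. Finally, a confidence ellipsoid in $\R^D$ inflates the width at each context by at least $\sqrt D$, which would spoil the exponent of $\log T$.

\textbf{Moment estimator:} Fix an arm $a$ and a measurable set $S\subseteq\X$. Suppose that a fixed policy $\pi$ is used for $n$ rounds, with $\pi(a\mid x)\ge1/K$ on $S$. Let $\hat f$ be a fixed upper bound on $f$. We replace the empirical design matrix by a Lebesgue integral, which the agent knows:
\[
V=\lambda I+n\int_S\frac{\psi(x)\psi(x)^\top}{\hat f(x)}\,dx .
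\]
Split the rounds into $m$ groups $G_1,\dots,G_m$ of equal size, and set
\begin{equation}\label{eq:est}
\hat\theta^{(i)}=mV^{-1}\sum_{t\in G_i}\frac{\ind\{A_t=a,\,X_t\in S\}}{\pi(a\mid X_t)}\,\frac{(Y_t(a)-c_a)\,\psi(X_t)}{\hat f(X_t)} .
\end{equation}
The estimate and its width are
\begin{equation}\label{eq:width}
\hat g_a(x)=\operatorname*{median}_{i\le m}\ \langle\hat\theta^{(i)},\psi(x)\rangle,\qquad w_a(x)=5\sqrt{mK}\,\|\psi(x)\|_{V^{-1}} .
\end{equation}

\begin{theorem}[Reward identification]\label{thm:est}
Let $m\ge\max\{32,d\}$ divide $n\le T$, and let $\hat f\ge\max\{f,1/T\}$ on $\X$. With probability at least $1-4(32ekm)^de^{-m/128}$,
\[
|\hat g_a(x)-g_a(x)|\le w_a(x)\qquad\text{for all }x\in\X .
\]
\end{theorem}

The proof is in Appendix~\ref{app:est}. The set $S$ is unrestricted, and $m$ of order $\log\log T$ suffices.

\section{Policy and Regret}\label{sec:regret}

\textbf{Bayes-optimal policy:} An agent that knows $P$ and $c$ plays a maximizer of $\mu_a(X_t)$. No rule based on the observations has larger expected reward. The gap of arm $a$ at $x$ is $\Delta_a(x)=\max_b\mu_b(x)-\mu_a(x)\in[0,2]$. The functions $\mu_a$ are continuous, so arbitrarily small positive gaps occur unless one arm is optimal everywhere.

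\textbf{Regret definition:} We measure performance by $\reg(T)=\sum_{t\le T}\Delta_{A_t}(X_t)$. For a given algorithm, the smallest bound that holds with probability $1-\delta$ is
\[
Q_\delta(T;P,c)=\inf\{q:\ \P(\reg(T)\le q)\ge1-\delta\}.
\]

\textbf{Smoothed minimax regret:} The instance is chosen adversarially and the costs are averaged:
\[
\mathfrak R_\delta(T)=\inf_{\text{algorithms}}\ \sup_{P\in\mathcal P}\ \int_{[0,1]^K}Q_\delta(T;P,c)\,dc .
\]

\section{\textsc{PrElim}}\label{sec:alg}

\alg (\textbf{pr}edictor \textbf{elim}ination) takes $T$ and $\delta\in(0,1)$ as inputs. It sets $m=\lceil C_2\log(KL/\delta)\rceil$ for a large enough constant $C_2$. It divides $\X$ into at most $CL^d$ congruent cubes, called cells, of diameter at most $1/(1+\sqrt{2L})$. We write $v\le1$ for the volume of a cell and $\kappa=m/v$. Then $\kappa\ge1$ and $\kappa\vol(\X)\le CmL^d$.

\textbf{Play in epochs:} Epoch $j=0,1,\dots$ lasts $n_j=2^jm$ rounds, and the last epoch is cut at time $T$. During epoch $j$ the agent plays uniformly from an active set $\A_j(X_t)\subseteq[K]$. We put $S_{j,a}=\{x\in\X:a\in\A_j(x)\}$.

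\textbf{Warm-up:} All arms are active in epochs $0$ and $1$. Outside $\X$, all arms stay active throughout.

\textbf{Density envelope:} For $j\ge1$ and $x\in\X$, let $N_j(x)$ count the contexts of epoch $j-1$ that fell in the cell of $x$. Define
\[
\hat f_j(x)=\frac{7\,(N_j(x)+m)}{n_{j-1}\,v}.
\]

\textbf{Estimation at the end of epochs:} After completing an epoch $j\ge1$, the agent applies \eqref{eq:est} and \eqref{eq:width} to each arm $a$. It uses the data of that epoch only, with $S=S_{j,a}$ and $\hat f=\hat f_j$. We call the results $V_{j,a}$, $\hat g_{j,a}$ and $w_{j,a}$.

\textbf{Elimination:} For $x\in\X$, the next active set is
\[
\A_{j+1}(x)=\Big\{a\in\A_j(x):\ \hat g_{j,a}(x)+w_{j,a}(x)\ge\max_{b\in\A_j(x)}\big(\hat g_{j,b}(x)-w_{j,b}(x)\big)\Big\}.
\]
This set is never empty, and $S_{j+1,a}\subseteq S_{j,a}$. We treat the integrals in $V_{j,a}$ as exact and make no claim about running time.

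\section{Regret Analysis}\label{sec:analysis}

We begin with the validity of the eliminations. We then show that the optimal plays of an arm supply most of the information needed near its decision boundary, and finish with the regret bounds.

\textbf{Learning guarantee:} The following lemma is proved in Appendix~\ref{app:good}.

\begin{lemma}\label{lem:good}
There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold for every completed epoch $j\ge1$ and every $x\in\X$.
\begin{enumerate}[label=(\roman*),nosep]
\item $f(x)\le\hat f_j(x)\le80\,(f(x)+\kappa/n_j)$.
\item Every arm that is optimal at $x$ belongs to $\A_{j+1}(x)$.
\item If $a\in\A_{j+1}(x)$ and $b$ is optimal at $x$, then $f(x)\Delta_a(x)\le2w_{j,a}(x)+2w_{j,b}(x)$.
\end{enumerate}
\end{lemma}

\textbf{Excitation by optimal plays:} On average over costs, gaps in $(0,\eta]$ have probability $O(\eta)$. This margin property is not enough by itself. The usual potential argument bounds the regret from larger gaps by $\mathrm{polylog}(T)/\eta$, and balancing this against $T\eta^2$ gives only $T^{1/3}$. We need to show that contexts with small gaps also carry only an $O(\eta)$ share of the \emph{information}.

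Define $H_a(x)=\nu_a(x)-\max_{b\ne a}\mu_b(x)$. This function does not depend on $c_a$, and arm $a$ is optimal exactly on $\{H_a\ge c_a\}$. For $1\le N\le T$ and $S\subseteq\X$, let
\[
\Gamma_N(S)=\frac\lambda TI+\int_S\frac{\psi\psi^\top}{f+\kappa/N}\,dx,\qquad
\Phi_{a,N}(y)=\log\det\Gamma_N\big(\{x\in\X:H_a(x)\ge y\}\big).
\]
At scale $\eta\in(0,1]$, the band around the decision boundary and its unresolved part after epoch $j$ are
\[
\mathcal B_{a,\eta}=\{x\in\X:\ c_a-2\eta\le H_a(x)<c_a+3\eta\},\qquad
E_{j,a,\eta}=\{x\in\mathcal B_{a,\eta}\cap S_{j,a}:\ w_{j,a}(x)\ge\eta f(x)/4\}.
\]

\begin{lemma}\label{lem:excite}
Let $\mathcal J$ be the set of completed epochs $j\ge1$ with $N\le n_j\le N/\eta$. On $\mathcal E$,
\[
\eta\sum_{j\in\mathcal J}n_j\int_{E_{j,a,\eta}}f\,dx\ \le\ \frac{CmK}{\eta}\Big[\Phi_{a,N}(c_a-2\eta)-\Phi_{a,N}(c_a+3\eta)\Big]+2\kappa\vol(\mathcal B_{a,\eta}).
\]
\end{lemma}

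The proof is in Appendix~\ref{app:excite}. The function $\Phi_{a,N}$ is monotone, and its total variation is at most $CL^{d+1}$, whatever the shape of the level sets of $H_a$. Integrating the bracket over $c_a$ therefore produces a factor $\eta$, which cancels the $1/\eta$. This step replaces the lower bound on the eigenvalues of the design that logarithmic regret proofs usually assume.

\textbf{Regret upper bound:} Summing over arms, scales and epochs gives the main result (Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:upper}
Let $P\in\mathcal P$, and let $c$ be uniform on any axis-parallel cube of side $\varsigma$ contained in $[0,1]^K$. Then \alg satisfies
\[
\E_c\,Q_\delta(T;P,c)\ \le\ \frac{CK^2}{\varsigma}\,(\log T)^{d+2}\,(\log\log T)\,\log\frac{K\log T}{\delta}.
\]
For every fixed $c$ it also satisfies $Q_\delta(T;P,c)\le CK\sqrt{mL^{d+2}\,T}$.
\end{theorem}

Restarting the algorithm removes both the known horizon and the average.

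\begin{corollary}\label{cor:ae}
Run \alg afresh in phases $i=2,3,\dots$, with horizon $2^{2^i}$ and $\delta=2^{-i}$ in phase $i$. For every $P\in\mathcal P$ and Lebesgue-almost every $c\in[0,1]^K$, almost surely
\[
\reg(T)=O\big((\log T)^{d+2}(\log\log T)^4\big)\qquad\text{as }T\to\infty .
\]
\end{corollary}

\textbf{Regret lower bound:} A similar log-determinant also limits what any agent can learn (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
For all $d\ge1$, $M>0$, $K\ge2$, $\delta\le0.1$ and $T\ge T_0(d,M)$, we have $\mathfrak R_\delta(T)\ge C^{-1}(\log T)^{d+2}$.
\end{theorem}

\begin{corollary}
For fixed $d$, $M$, $K$ and $\delta\in(0,0.1]$, we have $\mathfrak R_\delta(T)=(\log T)^{d+2+o(1)}$.
\end{corollary}

For expected regret our bounds are less tight. Markov's inequality gives $Q_{0.1}\le10\,\E\,\reg(T)$, and we may take $\delta=1/T$ in Theorem~\ref{thm:upper}. For fixed $K$, the smoothed minimax expected regret therefore lies between orders $(\log T)^{d+2}$ and $(\log T)^{d+3}\log\log T$. The hard instance in Theorem~\ref{thm:lower} depends on $T$, so that theorem does not say that Corollary~\ref{cor:ae} is tight on a given instance.

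\section{Related Works}

\textbf{Noisy contexts and partial observation:} The closest bandit models are those of \citet{kirschner2019}, \citet{park2022} and \citet{kim2023}, discussed above. \citet{eckles2020} use measurement noise for offline inference about a threshold rule, without a parametric outcome model. Fitting a predictor of order $\log T$ to closed-loop data over doubling epochs is a technique that \citet{lale2020} use for linear dynamical systems, where persistent excitation is assumed.

\textbf{Nonparametric contextual bandits:} Polynomial rates for H\"older rewards under a margin condition are due to \citet{rigollet2010}, \citet{perchet2013} and \citet{hu2022}. Context-wise elimination appears in the last two. \citet{krause2011} obtain $\tilde O(\sqrt T)$ regret for rewards in the Hilbert space of a Gaussian kernel.

\textbf{Logarithmic regret for generic instances:} \citet{lai1987} shows that the regret of multi-armed bandits, averaged over a smooth prior, has order $\log^2T$. Our exponent formally agrees with this at $d=0$, although his criterion is expected regret. In linear models, logarithmic regret follows from margin and diversity conditions \citep{goldenshluger2013,bastani2021}. \citet{kannan2018} show that Gaussian perturbations of the contexts give the greedy linear rule $\tilde O(\sqrt T)$ regret.

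\textbf{Tools:} Approximation of Gaussian mixtures at logarithmic order is classical \citep{ghosal2001}. Uniform median-of-means bounds are surveyed by \citet{lugosi2019}, and \citet{depersin2020} derives such bounds from VC dimension. The log-determinant potential is standard in linear bandits \citep{abbasi2011}, where it is telescoped forward in time. We telescope it backward over epochs and then along the cost axis. The identity behind our lower bound is a form of the relation between causal estimation error and information \citep{duncan1970}. \citet{cohen2008} apply that relation to the scanning of Gaussian fields.

\section{Conclusion}

Gaussian noise in the context makes polylogarithmic regret possible for arbitrary bounded rewards and an unknown sub-Gaussian latent law, once the arm costs are generic. At any fixed confidence level of at least $0.9$, the smoothed minimax regret is $(\log T)^{d+2}$ up to a factor of order $(\log\log T)^2$. We leave open this factor, the additional logarithm in expected regret, and the optimal dependence on $K$.

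\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\textbf{Organization:} Appendix~\ref{app:est} proves the approximation and estimation results. Appendices~\ref{app:good} and~\ref{app:excite} prove the two lemmas of Section~\ref{sec:analysis}, and Appendix~\ref{app:upper} derives the upper bounds from them. Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:tech} states the standard results that we use.

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\subsection{Truncation of the Predictor (Lemma~\ref{lem:approx})}

By \eqref{eq:pred}, $g_a$ extends to an entire function on $\mathbb C^d$ with $|g_a(\zeta)|\le\exp(\|\operatorname{Im}\zeta\|^2/2)$. Apply Cauchy's estimate on the polydisc of radius $2R$. It shows that the Taylor coefficient of $(x/R)^\alpha$ has modulus at most $e^{2dR^2}2^{-|\alpha|}$. These bounds sum to $B:=2^de^{2dR^2}\le T^C$. Those with $\max_i\alpha_i\ge k$ sum to at most $dB2^{-k}$.

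Let $k$ be the least positive integer with $dB2^{-k}\le(1+T^2(2Rk)^d)^{-1/2}$. Then $k\le CL$, and we take $\theta_a$ to be the vector of retained coefficients. \qed

\subsection{Error of One Group}

Write $s(x)=\|\psi(x)\|_{V^{-1}}$ and $e_a=g_a-\langle\theta_a,\psi\rangle$. Since $n\le T$ and $\hat f\ge1/T$, we have $\|V\|\le\Lambda$. Lemma~\ref{lem:approx} then gives
\begin{equation}\label{eq:small}
|e_a(x)|\le\Lambda^{-1/2}\le s(x)\quad(x\in\X),\qquad n\int_Se_a^2/\hat f\le1 .
\end{equation}
Fix $x\in\X$ and let $h(z)=\psi(x)^\top V^{-1}\psi(z)$. By the definition of $V$,
\begin{equation}\label{eq:h}
n\int_Sh^2/\hat f\le s(x)^2 .
\end{equation}
The vectors $\hat\theta^{(i)}$ are i.i.d., with mean
\[
\E\hat\theta^{(i)}=nV^{-1}\int_S\frac{g_a\psi}{\hat f}=\theta_a-\lambda V^{-1}\theta_a+nV^{-1}\int_S\frac{e_a\psi}{\hat f}.
\]
We have $\lambda|\psi(x)^\top V^{-1}\theta_a|\le s(x)\sqrt\lambda B=s(x)$. Cauchy--Schwarz with \eqref{eq:small} and \eqref{eq:h} gives $|n\int_She_a/\hat f|\le s(x)$. So $\langle\hat\theta^{(i)}-\theta_a,\psi(x)\rangle$ has mean at most $2s(x)$ in modulus.

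Net rewards lie in $[-1,1]$, $\pi(a\mid\cdot)\ge1/K$ on $S$, and $f\le\hat f$. The variance of the same quantity is therefore at most
\[
m^2\cdot\frac nm\cdot K\int_S\frac{fh^2}{\hat f^2}\le mK\,s(x)^2 .
\]
Its second moment is at most $(mK+4)s(x)^2\le2mKs(x)^2$. Define
\[
F_x=\{\vartheta\in\R^D:\ \langle\vartheta,\psi(x)\rangle^2-16mK\,\psi(x)^\top V^{-1}\psi(x)>0\}.
\]
Markov's inequality gives $\P(\hat\theta^{(i)}-\theta_a\in F_x)\le1/8$.

\subsection{Uniformity over Contexts}

For fixed $\vartheta$, membership in $F_x$ is decided by the sign of a polynomial in $x\in\R^d$ of degree at most $2dk$. By Theorem~\ref{thm:warren}, the class $\{F_x:x\in\X\}$ cuts out at most $(32ekm)^d$ subsets of any $2m$ points.

Apply Theorem~\ref{thm:vc} with $\epsilon=1/4$. With the stated probability, every $F_x$ contains at most $3m/8$ of the vectors $\hat\theta^{(i)}-\theta_a$. The median is then within $4\sqrt{mK}s(x)$ of $\langle\theta_a,\psi(x)\rangle$ for every $x\in\X$. Adding the first bound in \eqref{eq:small} finishes the proof. \qed

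\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

Let $h=1/(1+\sqrt{2L})$ and $\|x-x'\|\le h$. If $\|x-u\|\le1/h$, then $\varphi(x'-u)\le e^{h\|x-u\|}\varphi(x-u)\le e\,\varphi(x-u)$. Otherwise $\|x'-u\|\ge\sqrt{2L}$, so $\varphi(x'-u)\le1/T$. Hence $f(x')\le ef(x)+1/T$.

Let $p$ be the probability of the cell of $x$. Averaging the last inequality over that cell, in each direction, gives
\[
f(x)\le ep/v+1/T,\qquad p/v\le ef(x)+1/T .
\]
Put $n=n_{j-1}$. By Lemma~\ref{lem:chernoff}, with probability at least $1-2e^{-m}$ this cell satisfies $np\le2(N_j(x)+m)$ and $N_j(x)\le2np+m$. Since $1/T\le m/(nv)$, we get
\[
f(x)\le\frac{(2e+1)(N_j(x)+m)}{nv}\le\hat f_j(x)\le14\Big(\frac pv+\frac\kappa n\Big)\le40\Big(f(x)+\frac\kappa n\Big).
\]
This is (i), because $n=n_j/2$. The bound $\hat f_j\ge1/T$ holds always.

The policy of epoch $j$, the sets $S_{j,a}$ and the envelope $\hat f_j$ are determined before that epoch starts. Whenever (i) holds for epoch $j$, Theorem~\ref{thm:est} therefore applies conditionally on the past. Let $\mathcal E$ be the event that all the cell bounds and all the confidence bands hold. Its complement has probability at most
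\[
(\log_2T)\big[CL^de^{-m}+4K(32ekm)^de^{-m/128}\big].
\]
This is at most $\delta/2$ for large $C_2$, since $k\le CL$ and $m^d\le Ce^{m/256}$.

On $\mathcal E$, let $b$ be optimal at $x$. For every $a$ we have $\hat g_{j,b}+w_{j,b}\ge g_b\ge g_a\ge\hat g_{j,a}-w_{j,a}$ at $x$. Induction on $j$ gives (ii). If $a\in\A_{j+1}(x)$, then
\[
g_a+2w_{j,a}\ge\hat g_{j,a}+w_{j,a}\ge\hat g_{j,b}-w_{j,b}\ge g_b-2w_{j,b}
\]
at $x$. Since $g_b-g_a=f\Delta_a$, this is (iii). \qed

\section{Excitation by Optimal Plays}\label{app:excite}

We prove Lemma~\ref{lem:excite}. Drop the indices $a$, $\eta$ and $N$, and let $\mathcal C=\{x\in\X:H_a(x)\ge c_a+3\eta\}$. Arm $a$ is optimal on $\mathcal C$, so $\mathcal C\subseteq S_j$ for every $j$ by Lemma~\ref{lem:good}(ii). The sets $\mathcal C$ and $\mathcal B$ are disjoint.

\textbf{Contexts of low density:} We have $\sum_{j\in\mathcal J}n_j\le2N/\eta$. So the contexts with $f<\kappa/N$ contribute at most $2\kappa\vol(\mathcal B)$ to the left side of the lemma.

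\textbf{The remaining contexts:} For $j\in\mathcal J$, let $Z_j$ contain the points $x$ with $f(x)\ge\kappa/N$ for which $j$ is the \emph{last} epoch of $\mathcal J$ with $x\in E_j$. These sets are disjoint subsets of $\mathcal B$. Epoch lengths double, so
\begin{equation}\label{eq:last}
\sum_{j\in\mathcal J}n_j\int_{E_j\cap\{f\ge\kappa/N\}}f\ \le\ 2\sum_{j\in\mathcal J}n_j\int_{Z_j}f .
\end{equation}
Define $\Gamma^{(j)}=\Gamma_N\big(\mathcal C\cup\bigcup_{i\in\mathcal J,\,i\ge j}Z_i\big)$. Active sets only shrink, so $Z_i\subseteq S_i\subseteq S_j$ for $i\ge j$. Lemma~\ref{lem:good}(i) and $N\le n_j\le T$ then give
\[
V_j\succeq\frac{n_j}{80}\,\Gamma^{(j)} .
\]
For $x\in Z_j$ we have $\eta^2f(x)^2/16\le w_j(x)^2=25mK\|\psi(x)\|^2_{V_j^{-1}}$ and $f(x)\ge(f(x)+\kappa/N)/2$. Therefore
\[
n_jf(x)\le\frac{CmK}{\eta^2}\cdot\frac{\psi(x)^\top(\Gamma^{(j)})^{-1}\psi(x)}{f(x)+\kappa/N}.
\]
The integral of the last fraction over $Z_j$ equals
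\[
\Tr\big[(\Gamma^{(j)})^{-1}(\Gamma^{(j)}-\Gamma^{(j+1)})\big]\le\log\det\Gamma^{(j)}-\log\det\Gamma^{(j+1)} .
\]
The inequality applies $1-z\le-\log z$ to the eigenvalues of $(\Gamma^{(j)})^{-1}\Gamma^{(j+1)}$. The right side telescopes over $j\in\mathcal J$ to at most
\[
\log\det\Gamma_N(\mathcal C\cup\mathcal B)-\log\det\Gamma_N(\mathcal C)=\Phi(c_a-2\eta)-\Phi(c_a+3\eta).
\]
Insert this in \eqref{eq:last} and multiply by $\eta$. \qed

\section{Proofs for the Regret Upper Bound}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bar r_t$ be the conditional mean of $\Delta_{A_t}(X_t)$ given the first $t-1$ rounds. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/2$,
\[
\reg(T)\le2\sum_{t\le T}\bar r_t+2\log(2/\delta).
\]
We work on the intersection of this event with $\mathcal E$. Fix an integer $0\le I\le\lceil\log_2T\rceil$, and let $\eta_i=2^{-i}$.

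\textbf{Warm-up, tails and small gaps:} Epochs $0$ and $1$ contribute at most $6m$ to $\sum_t\bar r_t$. Contexts outside $\X$ contribute at most $2/T$. Contexts at which all active arms have gap at most $\eta_I$ contribute at most $T\eta_I$.

\textbf{Larger gaps:} Consider any other context $x\in\X$ in an epoch $j+1\ge2$. Let $a$ be an arm of $\A_{j+1}(x)$ with the largest gap, and let $b$ be optimal at $x$. Then $\Delta_a(x)\in(\eta_i,2\eta_i]$ for some $0\le i\le I$. We have
\[
H_a(x)-c_a=-\Delta_a(x),\qquad 0\le H_b(x)-c_b\le\Delta_a(x),
\]
so $x$ lies in both $\mathcal B_{a,\eta_i}$ and $\mathcal B_{b,\eta_i}$. Both arms were active at $x$ in epoch $j$. By Lemma~\ref{lem:good}(iii), one of them has width at least $\eta_if(x)/4$. Hence $x\in E_{j,a,\eta_i}\cup E_{j,b,\eta_i}$. Since $n_{j+1}=2n_j$, these contexts contribute at most
\[
4\sum_{a=1}^K\sum_{i=0}^I\eta_i\sum_{j}n_j\int_{E_{j,a,\eta_i}}f ,
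\]
where $j\ge1$ runs over the completed epochs.

For each $i$, divide these epochs into runs of $i+1$ consecutive epochs, the last run possibly shorter. Let $\mathcal N_i$ contain the length of the first epoch of each run. Then $|\mathcal N_i|\le1+(\log_2T)/(i+1)$, and the run that starts with length $N$ has lengths in $[N,N/\eta_i]$. Lemma~\ref{lem:excite} bounds each run by a deterministic quantity, so
\begin{equation}\label{eq:master}
Q_\delta\le Cm+2T\eta_I+C\sum_{a=1}^K\sum_{i=0}^I\sum_{N\in\mathcal N_i}\Big\{\frac{mK}{\eta_i}\big[\Phi_{a,N}(c_a-2\eta_i)-\Phi_{a,N}(c_a+3\eta_i)\big]+\kappa\vol(\mathcal B_{a,\eta_i})\Big\}.
\end{equation}

\textbf{Averaging over costs:} The function $\Phi_{a,N}$ is nonincreasing and does not depend on $c_a$. Since $\kappa/N\ge1/T$, we have
\begin{equation}\label{eq:total}
\Phi_{a,N}(-\infty)-\Phi_{a,N}(\infty)\le D\log(1+B^2\Lambda)\le CL^{d+1}.
\end{equation}
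Fix the costs other than $c_a$. By Fubini's theorem,
\[
\int_\R\big[\Phi_{a,N}(y-2\eta)-\Phi_{a,N}(y+3\eta)\big]dy=5\eta\big[\Phi_{a,N}(-\infty)-\Phi_{a,N}(\infty)\big],
\]
and $\int\vol(\mathcal B_{a,\eta})\,dc_a\le5\eta\vol(\X)$. Each expression in braces in \eqref{eq:master} thus has average at most $CmKL^{d+1}/\varsigma$.

Take $I=\lceil\log_2T\rceil$. Then $T\eta_I\le1$ and $\sum_{i\le I}|\mathcal N_i|\le CL\log L$. We obtain $\E_cQ_\delta\le CK^2mL^{d+2}(\log L)/\varsigma$, which is the first claim.

\textbf{Fixed costs:} By \eqref{eq:total}, each expression in braces is at most $CmKL^{d+1}/\eta_i$. Hence $Q_\delta\le C(T\eta_I+K^2mL^{d+2}/\eta_I)$. If $K^2mL^{d+2}\le T$, take $\eta_I$ within a factor of two of $K\sqrt{mL^{d+2}/T}$. Otherwise use $\reg(T)\le2T$. \qed

\subsection{Proof of Corollary~\ref{cor:ae}}

Let $q_i(c)=Q_{2^{-i}}(2^{2^i};P,c)$. For fixed $K$, Theorem~\ref{thm:upper} gives $\int q_i\,dc=O(2^{i(d+2)}i^2)$. So the series $\sum_iq_i(c)\,2^{-i(d+2)}i^{-4}$ is integrable, and it is finite for almost every $c$. For such $c$ we have $q_i(c)=O(2^{i(d+2)}i^4)$.

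By the Borel--Cantelli lemma, almost surely only finitely many phases $i$ have regret above $q_i(c)$. These add a finite amount. If time $T$ falls in phase $i\ge3$, then $2^i\le2\log_2T$. Summing over the phases up to $i$ proves the claim. \qed

\section{Proof of the Regret Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. It suffices to treat $\delta=0.1$. Throughout, $T$ is large in terms of $d$ and $M$. We keep $L$ and $R$, and give the symbols $k,D,\lambda,V,v$ new meanings.

\subsection{The Instances}

Take $U\sim\mathcal N(0,\tau^2I)$, with $\tau=\tau(d,M)>0$ small enough for the condition defining $\mathcal P$. Then $f$ is a Gaussian density. Given $X=x$, the state has law $\mathcal N(rx,rI)$, where $r=\tau^2/(1+\tau^2)$.

For $k\ge1$, let $\mathcal H$ be the space of real functions of the form
\[
h(x)=\sum_{j\in\{-k,\dots,k\}^d}\alpha_j\,e^{\mathrm i\langle j,x\rangle/\sqrt k}.
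\]
Its dimension is $D=(2k+1)^d$. The formula for the Gaussian characteristic function gives $h(x)=\E[\tilde h(U)\mid X=x]$ for the real function
\[
\tilde h(u)=\sum_j\alpha_j\,e^{\|j\|^2/(2rk)}\,e^{\mathrm i\langle j,u\rangle/(r\sqrt k)} .
\]
We have $\|j\|^2\le dk^2$, and $f\ge e^{-Ck}$ on the period cube $[-\pi\sqrt k,\pi\sqrt k]^d$. Cauchy--Schwarz and Parseval's identity on that cube give
\[
\|\tilde h\|_\infty\le e^{dk/(2r)}\sqrt D\,\Big(\sum_j|\alpha_j|^2\Big)^{1/2}\le e^{C_3k}\Big(\int h^2f\Big)^{1/2}.
\]
Set $k=\lfloor L/(100C_3)\rfloor$, so that $D$ has order $L^d$. Let $b(x)\in\R^D$ list an orthonormal basis of $\mathcal H$ in $L^2(f)$, and let $\tilde b(u)$ list the corresponding functions of the state. The last display and Jensen's inequality give
\begin{equation}\label{eq:sup}
\sup_u\|\tilde b(u)\|\le T^{0.01},\qquad\sup_x\|b(x)\|\le T^{0.01}.
\end{equation}

Let $\rho=T^{-0.01}$ and $\Theta=\{\theta\in\R^D:\|\theta\|\le T^{-0.02}\}$. Write $F$ for the standard normal distribution function, and $x_1$ for the first coordinate of $x$. In the instance $P_\theta$, we set $Y(a)=1/2$ for $a\ge2$. Given $U$, the reward $Y(1)$ is Bernoulli with mean
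\[
0.7+0.1\,F(U_1/\sqrt L)+\langle\theta,\tilde b(U)\rangle\in[0.6,0.9].
\]
Its mean given $X=x$ is
\[
\nu_\theta(x)=\bar\nu(x_1)+\langle\theta,b(x)\rangle,\qquad\bar\nu(z)=0.7+0.1\,F\big(rz/\sqrt{L+r}\big),
\]
and $|\nu_\theta(x)-\bar\nu(x_1)|\le\rho$ for $\theta\in\Theta$. On $|z|\le R+2$ we have $\bar\nu'(z)\ge1/(C_4\sqrt L)$. So $\epsilon=3C_4\rho\sqrt L$ satisfies
\begin{equation}\label{eq:slope}
\bar\nu(z)-\bar\nu(z-\epsilon)\ge3\rho\qquad(|z|\le R).
\end{equation}

\subsection{Uncertainty at the Boundary}

Let $\Sigma(z)=\int_{\{x_1\ge z\}}bb^\top f\,dx$. We first show that a shift by $\epsilon$ adds little information:
\begin{equation}\label{eq:lag}
\Sigma(z)\preceq\Sigma(z-\epsilon)\preceq2\Sigma(z)\qquad(|z|\le R).
\end{equation}
Only the second inequality needs proof. Fix $h\in\mathcal H$ and the coordinates $x_2,\dots,x_d$. Let $J=[z-\epsilon,\,z-\epsilon+L^{-1/2}]$, which contains $[z-\epsilon,z]$.

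On $J$, substitute $\omega=\tan\big((x_1-z+\epsilon)/(2\sqrt k)\big)\in[0,k^{-1/2}]$. Then $h=p(\omega)/(1+\omega^2)^k$ for a polynomial $p$ of degree at most $2k$. The denominator lies in $[1,e]$, and $d\omega/dx_1$ varies by a factor of at most two. Lemma~\ref{lem:legendre} therefore gives $\sup_Jh^2\le Ck^2\sqrt L\int_Jh^2\,dx_1$.

Since $R=C_1\sqrt L$, the density $f$ varies by a factor of at most $C$ along $J$. Integrating over the other coordinates yields
\[
\int_{\{z-\epsilon\le x_1<z\}}h^2f\ \le\ C\epsilon k^2\sqrt L\int_{\{x_1\ge z-\epsilon\}}h^2f .
\]
The factor on the right is at most $1/2$ for large $T$, which proves \eqref{eq:lag}.

Now let $\lambda=T^{0.6}$, $\beta=1/40$ and $\X_0=\{x:|x_1|\le R\}$. From here on, $t$ ranges over the integers in $[T^{0.8},T]$. For $x\in\X_0$, define
\[
V=\lambda I+t\,\Sigma(x_1-\epsilon),\qquad v=v_{t,x}=\frac{\beta\,V^{-1}b(x)}{\|b(x)\|_{V^{-1}}},\qquad\gamma_t(x)=\langle v,b(x)\rangle=\beta\|b(x)\|_{V^{-1}} .
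\]
Here $b(x)\ne0$, because $\mathcal H$ contains the constants. Note that $\|v\|_V=\beta$.

Differentiate $\log\det(\lambda I+t\Sigma(z))$ in $z$ and integrate over $[-R,R]$. This gives the identity
\[
t\int_{\X_0}b(x)^\top\big(\lambda I+t\Sigma(x_1)\big)^{-1}b(x)\,f(x)\,dx=\log\frac{\det(\lambda I+t\Sigma(-R))}{\det(\lambda I+t\Sigma(R))}.
\]
By \eqref{eq:sup} and $\P(X\notin\X_0)\le T^{-2}$, we have $I/2\preceq\Sigma(-R)\preceq I$ and $t\Sigma(R)\preceq\lambda I$. The right side therefore lies between $D\log(t/(4\lambda))\ge DL/6$ and $D\log(1+t/\lambda)\le DL$. With \eqref{eq:lag}, this gives
\begin{equation}\label{eq:gamma}
\frac{\beta^2DL}{12\,t}\le\int_{\X_0}\gamma_t^2f\le\frac{\beta^2DL}{t}.
\end{equation}
By Cauchy--Schwarz, it follows that
\begin{equation}\label{eq:W}
\sum_t\int_{\X_0}\gamma_tf\le W:=2\sqrt{DLT}.
\end{equation}

\subsection{From Regret to Mistakes}

Fix an algorithm, and include its internal randomness in the history. Fix $c_2,\dots,c_K$ with $\underline c:=\min_{a\ge2}c_a\le1/2$. Replace $c_1$ by the variable $y=1/2+c_1-\underline c$. Every $y\in[1/2,1]$ corresponds to a cost $c_1\in[0,1]$, and the advantage of arm $1$ over the best other arm is $\nu_\theta(x)-y$. Write $Q(\theta,y)=Q_{0.1}(T;P_\theta,c)$.

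Let $p_t(x)$ be the probability of playing arm $1$ in round $t$, given the earlier history and $X_t=x$. The mistake probability $\ell_t(x)$ is $p_t(x)$ if $\nu_\theta(x)<y$, and $1-p_t(x)$ otherwise. Define
\[
q_{t,x}(\theta,y)=\begin{cases}1&\text{if }Q(\theta,y)>W,\\ \big(\E_{\theta,y}\,\ell_t(x)-0.1\big)_+&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:charge}
Q(\theta,y)+2\ \ge\ \frac13\sum_t\int_{\X_0}\gamma_t(x)\,\ind\{|\nu_\theta(x)-y|\ge\gamma_t(x)/3\}\;q_{t,x}(\theta,y)\,f(x)\,dx .
\end{equation}
If $Q(\theta,y)>W$, this follows from \eqref{eq:W}. Otherwise, note that on every trajectory
\[
\sum_t\Delta_{A_t}(X_t)\,\ind\{\reg(t-1)\le Q(\theta,y)\}\le Q(\theta,y)+2 .
\]
Each indicator is determined by the past, and equals one with probability at least $0.9$. The conditional mean of $\Delta_{A_t}(X_t)$ given the past is at least $\int|\nu_\theta-y|\,\ell_tf$. Taking expectations proves \eqref{eq:charge}.

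\subsection{Two Indistinguishable Instances}

Fix $t$ and $x\in\X_0$, and write $\gamma=\gamma_t(x)$. Suppose that $\theta$ and $\theta'=\theta+v_{t,x}$ both lie in $\Theta$, and that $y\in\nu_\theta(x)+[\gamma/3,2\gamma/3]$. Then $\nu_\theta(x)<y<\nu_{\theta'}(x)$, and in particular $y\in[1/2,1]$. We show that
\begin{equation}\label{eq:two}
q_{t,x}(\theta,y)+q_{t,x}(\theta',y)\ge0.6 .
\end{equation}
We may assume that $Q(\theta,y)$ and $Q(\theta',y)$ are both at most $W$.

Call a round \emph{exploratory} if arm $1$ is played at a context $x'$ with $x'_1<x_1-\epsilon$. By \eqref{eq:slope}, such a context satisfies
\[
\nu_\theta(x')\le\bar\nu(x_1)-2\rho\le\nu_\theta(x)-\rho<y-\rho .
\]
So each exploratory round costs at least $\rho$ under $P_\theta$. With $P_\theta$-probability at least $0.9$, there are at most $W/\rho$ such rounds.

Modify the algorithm so that it switches permanently to arm $2$ when it is about to exceed this number. For means in $[0.6,0.9]$, the Bernoulli divergence is at most $12$ times the squared difference of the means. Consider the laws of the first $t-1$ rounds of the modified algorithm under $P_\theta$ and $P_{\theta'}$. By the chain rule and \eqref{eq:sup}, their Kullback--Leibler divergence is at most
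\[
12\Big[t\,v^\top\Sigma(x_1-\epsilon)v+\frac W\rho\,T^{0.02}\|v\|^2\Big]\le12\beta^2\big(1+WT^{0.03}/\lambda\big)\le24\beta^2 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{12}\,\beta<0.1$.

The two algorithms agree until the switch. For any event $G$ determined by the first $t-1$ rounds of the original algorithm, we therefore have
\[
\P_\theta(G)\le\P_\theta(G,\text{ no switch})+0.1\le\P_{\theta'}(G,\text{ no switch})+0.2\le\P_{\theta'}(G)+0.2 .
\]
It follows that $\E_{\theta,y}\,p_t(x)+\E_{\theta',y}(1-p_t(x))\ge0.8$, which proves \eqref{eq:two}.

\subsection{Averaging}

Let $\varpi$ be the density of $\mathcal N(0,\lambda^{-1}I)$ on $\R^D$. By Markov's inequality, it gives mass at most $DT^{0.04}/\lambda=o(1)$ to the complement of $\Theta$. Since $\sqrt\lambda\|v\|\le\beta$, its total variation distance from its translate by $v$ is at most $\beta/2$. Hence
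\[
\int\ind\{\theta\in\Theta,\ \theta+v\in\Theta\}\,\min\{\varpi(\theta),\varpi(\theta+v)\}\,d\theta\ge5/6 .
\]
For fixed $t$ and $x$, consider
\[
\int_\Theta\varpi(\theta)\int_{1/2}^1\ind\{|\nu_\theta(x)-y|\ge\gamma/3\}\,q_{t,x}(\theta,y)\,dy\,d\theta .
\]
Keep only the two disjoint regions in which $y-\nu_\theta(x)$ lies in $[\gamma/3,2\gamma/3]$ or in $[-2\gamma/3,-\gamma/3]$. In the second region, write the integration variable as $\theta+v$. The two integrands are then evaluated at the pairs in \eqref{eq:two}. So the integral is at least $\frac56\cdot0.6\cdot\frac\gamma3=\frac\gamma6$.

Integrating \eqref{eq:charge} and applying \eqref{eq:gamma} now gives
\[
\int_\Theta\varpi(\theta)\int_{1/2}^1\big(Q(\theta,y)+2\big)\,dy\,d\theta\ \ge\ \frac1{18}\sum_t\int_{\X_0}\gamma_t^2f\ \ge\ \frac{\beta^2DL}{216}\sum_{T^{0.8}\le t\le T}\frac1t\ \ge\ \frac{L^{d+2}}{C}.
\]
The family $(P_\theta)$ and the density $\varpi$ do not depend on the costs. The vectors $(c_2,\dots,c_K)$ with $\underline c\le1/2$ have measure at least $1/2$. Integrate over them and exchange the order of integration. Some $\theta\in\Theta$ then satisfies $\int_{[0,1]^K}Q_{0.1}(T;P_\theta,c)\,dc\ge L^{d+2}/C$. \qed

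\section{Technical Lemmas and Theorems}\label{app:tech}

\begin{theorem}[\citealp{warren1968}, in the form given by \citealp{goldberg1995}]\label{thm:warren}
Let $p_1,\dots,p_N$ be real polynomials of degree at most $q\ge1$ in $d\le N$ variables. As $x$ ranges over $\R^d$, the vector $(\operatorname{sign}p_i(x))_{i\le N}\in\{-1,0,1\}^N$ takes at most $(8eqN/d)^d$ values.
\end{theorem}

\begin{theorem}[\citealp{vc1971}]\label{thm:vc}
Let a class of events cut out at most $\Pi$ subsets of any $2m$ points, where $m\ge2/\epsilon^2$. For $m$ i.i.d.\ samples, the probability that some event in the class has empirical frequency more than $\epsilon$ away from its probability is at most $4\Pi e^{-m\epsilon^2/8}$.
\end{theorem}

\begin{lemma}\label{lem:chernoff}
Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $\bar Z_t$ given the past. For $u>0$, each of the inequalities $\sum_tZ_t\le2\sum_t\bar Z_t+u$ and $\sum_t\bar Z_t\le2(\sum_tZ_t+u)$ holds with probability at least $1-e^{-u}$.
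\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\sum_t(Z_t-2\bar Z_t)$ and $\exp\sum_t(\bar Z_t/2-Z_t)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:legendre}
A real polynomial $p$ of degree at most $n$ satisfies $\sup_Jp^2\le(n+1)^2|J|^{-1}\int_Jp^2$ on every interval $J$ of finite positive length.
\end{lemma}
\begin{proof}
Expand $p$ in the Legendre polynomials that are orthonormal for the uniform probability measure on $J$. The one of degree $i$ is bounded by $\sqrt{2i+1}$ on $J$. Apply Cauchy--Schwarz and $\sum_{i=0}^n(2i+1)=(n+1)^2$.
\end{proof}

\end{document}
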